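# One Auxiliary Symbol Suffices: Δ-Clearing Restarting Automata and Growing Context-Sensitive Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Δ-clearing restarting automaton inspects a bounded part of its tape and either deletes a factor or replaces it by the single auxiliary symbol Δ. These automata are known to accept all context-free languages. We determine their power: they accept exactly the growing context-sensitive languages, and the confluent ones accept exactly the Church-Rosser languages. It follows that every growing context-sensitive language has a growing grammar with two nonterminals, and also a growing grammar whose productions rewrite one symbol at a time. Moreover, deterministic restarting automata never need more than one auxiliary symbol, and plain clearing restarting automata describe all growing context-sensitive languages once a separator is placed after each input letter.

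**Keywords:** clearing restarting automata, Δ-clearing restarting automata, growing context-sensitive languages, Church-Rosser languages, auxiliary symbols.

## 1. Introduction

Restarting automata [12] check a sentence by shortening it repeatedly. Their stronger variants write auxiliary symbols. This is an obstacle to grammatical inference, because a learner has to invent these symbols and their meaning. Černo and Mráz [6] therefore proposed clearing restarting automata, which only delete, and Černo [5] showed that they can be identified in the limit. The price is expressive power: even $\{a^ncb^n \mid n\ge0\}\cup\{\lambda\}$ is out of reach [6]. How much hidden vocabulary must be added to recover the full power of length-reducing rewriting?

The smallest possible addition is a mark Δ that may be left at the place of a deletion. The resulting Δ-clearing restarting automata accept all context-free languages [7]. Like all weight-reducing systems, they accept only growing context-sensitive languages (GCSL). To our knowledge, this gap has remained open. Otto, Černo and Mráz [19] related automata of this kind to GCSL and to the Church-Rosser languages (CRL), but allowed arbitrarily many auxiliary symbols. Jurdziński and Otto [14] studied the number of auxiliary symbols that restarting automata need for context-free languages.

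We show that one mark recovers everything. Up to the empty word, Δ-clearing restarting automata accept exactly GCSL, and the confluent ones accept exactly CRL. This holds over every input alphabet, with no padding or encoding of the input.

Simply encoding the auxiliary symbols does not work. A length-reducing system can rewrite an incompressible input many times while hardly shortening it, whereas our automaton can never write an input letter. Instead, we cut the input into blocks of a large constant length $B$ and keep each block as read-only data until the simulated computation has almost erased it. The main lemma shows that everything that has happened to a block can be replaced by a note of $O(\sqrt B\log B)$ bits, updated as the computation proceeds. A small part of each block then supplies enough material to write all the notes by deletions and marks.

Several ingredients come from earlier work. Storing information in the positions of Δ without losing the overwritten letters is an idea of Černo and Mráz [7]. Our starting machine is a variant of the two-pushdown automata of [4, 16], from which we also take the use of "left" and "right" symbols to prevent overlapping rules. The main lemma builds on crossing sequences [10]. Related cut-and-paste arguments give lower bounds for CRL and GCSL in [11, 13].

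Section 2 fixes the notation and states the main theorem. Section 3 introduces the machine to be simulated, and Section 4 proves the main lemma. Section 5 turns the machine into a system that rewrites only notes, and Section 6 implements this system with one auxiliary symbol. Consequences follow in Section 7.

## 2. Theoretical Background

The empty word is denoted by $\lambda$. For string rewriting we follow [2]. A system $R$ on an alphabet $\Omega$ is *length-reducing* if $|l|>|r|$ for all $(l,r)\in R$. It is *weight-reducing* if the same inequality holds for some assignment of positive integer weights to the letters. Let $\Sigma\subset\Omega$, and let $t_1,t_2\in(\Omega\setminus\Sigma)^*$ and $Y\in\Omega\setminus\Sigma$ be irreducible. We put
$$L(R,t_1,t_2,Y)=\{w\in\Sigma^*\mid t_1wt_2\to_R^*Y\}.$$
All systems in this paper are finite.

**Definition 2.1** ([8, 15]). A grammar is *growing* if its start symbol $S$ occurs on no right-hand side, every left-hand side contains a nonterminal, and every production $\alpha\to\beta$ satisfies $\alpha=S$ or $|\alpha|<|\beta|$. GCSL is the class of languages generated by growing grammars. CRL is the class of languages $L(R,t_1,t_2,Y)$ with $R$ length-reducing and confluent.

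**Theorem 2.1** ([1, 3, 16]). *If $R$ is weight-reducing, then $L(R,t_1,t_2,Y)\in\mathrm{GCSL}$. If $R$ is also confluent, then this language is in CRL. Every language in GCSL has the form $L(R,t_1,t_2,Y)$ with $R$ length-reducing.*

**Definition 2.2** ([5, 6]). A *context rewriting system* $M=(\Sigma,\Gamma,I)$ has alphabets $\Sigma\subseteq\Gamma$ and a finite set $I$ of instructions $(x,z\to t,y)$. Here $z,t\in\Gamma^*$, $x\in\{\lambda,¢\}\Gamma^*$ and $y\in\Gamma^*\{\lambda,\$\}$, where $¢,\$\notin\Gamma$ are the sentinels. The instruction allows the step $uzv\vdash_M utv$ if $x$ is a suffix of $¢u$ and $y$ is a prefix of $v\$$. We put $L(M)=\{w\in\Sigma^*\mid w\vdash_M^*\lambda\}$ and
$$R(M)=\{(xzy,xty)\mid (x,z\to t,y)\in I\}\cup\{(¢\$,Y)\},$$
so that $L(M)=L(R(M),¢,\$,Y)$. We call $M$ *confluent* if $R(M)$ is confluent.

Confluence is thus required on all words, including those that occur in no computation on an input.

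**Definition 2.3** ([6]). Suppose that $z\ne\lambda$ in all instructions of $M$. Then $M$ is a *clearing restarting automaton* (cl-RA) if $\Gamma=\Sigma$ and always $t=\lambda$. It is a *Δ-clearing restarting automaton* (Δ-cl-RA) if $\Gamma=\Sigma\cup\{\Delta\}$, $\Delta\notin\Sigma$, and always $t\in\{\lambda,\Delta\}$.

These automata always accept $\lambda$. Our main result is the following.

**Theorem 2.2.** *Let $L\subseteq\Sigma^*$ contain $\lambda$.*

1. *$L\in\mathrm{GCSL}$ if and only if $L$ is accepted by a Δ-cl-RA.*
2. *$L\in\mathrm{CRL}$ if and only if $L$ is accepted by a confluent Δ-cl-RA.*

*In both cases, for any given $b\ge2$, the automaton can be chosen so that every instruction $(x,z\to t,y)$ has the following property.*

$(*)$ *The context $x$ begins with $¢$ or $\Delta$. Unless the instruction has the form $(¢,z\to\lambda,\$)$, the word $z$ contains at least $b$ letters from $\Sigma$.*

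The "if" directions are immediate. Discard instructions with $z=t$, and give the letters of $\Sigma$ weight 2 and all other symbols weight 1. Then $R(M)$ is weight-reducing and Theorem 2.1 applies. Sections 3–6 prove the rest.

## 3. General Setting

Fix $L=L(R,t_1,t_2,Y)$, where $\lambda\in L$ and $R$ is a length-reducing system on $\Omega$. Constants hidden in $O(\cdot)$ depend only on these data.

**Definition 3.1.** A *deleting machine* has a finite set $Q$ of states, a finite alphabet $\Theta$, and transitions $(q,X,q',X',d)$ with $q,q'\in Q$, $X\in\Theta$, $X'\in\Theta\cup\{\bot\}$ and $d\in\{\leftarrow,\rightarrow\}$. A tape cell is *live* unless it holds $\bot$. In state $q$, on a cell holding $X$, the transition writes $X'$, enters $q'$, and moves the head to the nearest live cell in direction $d$. It *deletes* the cell if $X'=\bot$.

The machine is *$c$-greedy* if every sequence of $c$ transitions, each starting in the state in which the preceding one ends, contains a deleting transition.

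**Lemma 3.1.** *There are constants $c,c'\ge2$, a $c$-greedy deleting machine $D$ with an initial state $q_0$ and a set of final states, and a nonerasing morphism $g:\Omega^*\to\Theta^*$ with the following properties. For $w\in\Sigma^*$, start $D$ in $q_0$ on the last cell of $\triangleleft^c\,g(t_1wt_2)\,\triangleright$.*

1. *Some computation reaches a final state if and only if $w\in L$.*
2. *The markers $\triangleleft,\triangleright$ are never changed. The head never moves left from $\triangleleft$ or right from $\triangleright$.*
3. *Final states have no transitions. When one is reached, the head is on $\triangleright$ and at most $c'$ cells are live.*

*If $R$ is confluent, then $D$ is deterministic.*

*Proof.* Consider two operations on pairs of words: the *shift* $(uX,v)\Rightarrow(u,Xv)$ for $X\in\Omega$, and the *reduction* $(u,lv)\Rightarrow(ur,v)$ for $(l,r)\in R$. We claim that $w\in L$ if and only if $(t_1wt_2,\lambda)\Rightarrow^*(\lambda,Y)$.

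One direction is clear. For the other, consider the rewriting sequences from $t_1wt_2$ to $Y$, with steps $x_il_iy_i\to x_ir_iy_i$. Choose one for which $(|l_1y_1|,|l_2y_2|,\dots)$ is lexicographically least. If $|l_{i+1}y_{i+1}|\le|y_i|$, then step $i+1$ takes place inside $y_i$, and exchanging the two steps gives a smaller sequence. Hence $|l_{i+1}y_{i+1}|>|y_i|$, and shifts lead from $(x_ir_i,y_i)$ to $(x_{i+1},l_{i+1}y_{i+1})$. The claim follows.

If $R$ is confluent, we reduce by the first applicable rule whenever possible, and shift otherwise. Every proper suffix of the second component then stays irreducible. The process therefore stops at $(\lambda,v)$, where $v$ is the unique normal form of $t_1wt_2$.

Let $\mu$ bound the lengths of the right-hand sides of $R$. Put $g(X)=X^{\mu+2}$ and $\bar g(X)=\bar X^{\mu+1}$, where $\bar X$ is a copy of $X$. Store $(u,v)$ as $\triangleleft^c g(u)\bar g(v)\triangleright$, with the head just after $g(u)$. A shift saves one cell. A reduction saves
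$$(\mu+1)|l|-(\mu+2)|r|\ge\mu+1-|r|\ge1$$
cells. Thus $D$ can perform each operation in a bounded number of steps, at least one of which deletes. The final test for $(\lambda,Y)$ also takes a bounded number of steps.

These bounds do not depend on the number of markers $\triangleleft$. So there is a $c$ such that no computation has $c$ consecutive nondeleting steps. Counting such steps in the state, and forbidding the $c$-th, makes $D$ $c$-greedy. □

## 4. Summaries of Blocks

In this section we consider a *block* of $n\ge c$ cells with a fixed initial content $\beta\in\Theta^n$, separated from the rest of the tape.

**Definition 4.1.** In a *pass*, the head is placed in any state on the leftmost or rightmost live cell, and $D$ runs until the head leaves the block. The *label* of the pass records the side and state of entry and the side and state of exit. If fewer than $c$ cells remain live, the label also records the word that they spell.

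A *history* is a finite sequence of passes, each starting with at least $c$ live cells. The first starts from $\beta$, and each later one starts from the content left by its predecessor. The history is *open* if at least $c$ cells are live at its end. Its *trace* is its sequence of labels.

A nondeterministic machine may produce exponentially many contents from $\beta$. Nevertheless, few states suffice to reproduce all traces.

**Lemma 4.1.** *There is a finite automaton $\mathcal A_\beta$ with $2^{O(\sqrt n\log n)}$ states such that the label sequences of the paths from its initial state are exactly the traces. If $D$ is deterministic, then each state has at most one outgoing transition for each side and state of entry.*

*Proof.* Regard a step as a pair consisting of a cell and a transition. After a history $h$, call a live cell *cold* if at most $\sqrt n$ steps have been made on it, and *hot* otherwise. A cell that is not cold never becomes cold again.

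Suppose that there are cold cells, and let $i\le j$ be the first and the last. The *summary* $\sigma(h)$ consists of:

- the numbers $i$ and $j$;
- the contents of all cells outside $[i,j]$;
- the *log*, which is the chronological list of the steps made on $i$ and $j$.

Let $\tau(h)$ be $\sigma(h)$ together with the chronological list of all steps made in $[i,j]$. If there is no cold cell, then both $\sigma(h)$ and $\tau(h)$ record this fact and the whole content of the block.

*Counting the summaries.* Consider a live cell that has, after $h$, at least $c$ live cells on each side. Every step on it was preceded by at least $c$ steps of the same pass. One of the $c$ immediately preceding steps therefore deleted a cell of the block. There are at most $n$ deletions, so at most $cn$ steps were made on all such cells together. Hence there are at most $2c+c\sqrt n$ hot cells.

Every live cell outside $[i,j]$ is hot, and the log has at most $2\sqrt n$ entries. Listing the relevant hot cells with their positions, we can specify a summary by $O(\sqrt n\log n)$ bits. This also holds when there is no cold cell.

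We next prove two facts about open histories $h,h'$.

(a) *If $\tau(h)=\tau(h')$, then every pass $\pi$ that can follow $h$ can follow $h'$ with the same label, and $\tau(h\pi)=\tau(h'\pi)$.*

The contents after $h$ and $h'$ agree. Any cell that is cold after $\pi$ lies in $[i,j]$, where the two lists of steps agree. This proves (a).

(b) *If $\sigma(h)=\sigma(h')$, then some open history $h''$ has the trace of $h$ and satisfies $\tau(h'')=\tau(h')$.*

If there is no cold cell, or if $i=j$, take $h''=h$. Otherwise, the cells $i$ and $j$ are live throughout both histories, so the head cannot jump over them. The steps strictly between them split into *excursions*, which may be empty. Each excursion follows a log entry that moves inwards, and ends in the cell and state of the next log entry.

Replace every excursion of $h$ by the corresponding excursion of $h'$. Excursions read and write only cells strictly between $i$ and $j$, and no other steps touch these cells. As the logs agree, we obtain a valid sequence $h''$ of passes with the same entries and exits as $h$. It agrees with $h$ outside $[i,j]$ and with $h'$ in $[i,j]$, so $\tau(h'')=\tau(h')$. In particular, at least $c$ cells are live at its end, and hence at all times. Thus $h''$ is an open history with the trace of $h$.

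*The automaton.* Its states are the summaries of open histories, and a sink without outgoing transitions. The initial state is the summary of the empty history. For each open $h$ and each pass $\pi$ that can follow it, there is a transition from $\sigma(h)$ carrying the label of $\pi$. It leads to $\sigma(h\pi)$ if $h\pi$ is open, and to the sink otherwise.

Every trace clearly labels a path. Conversely, we show by induction that every path has a history with the same labels which, unless the path ends in the sink, is open and has the last state as its summary. Let $h$ be such a history for a path, and extend the path by a transition arising from $h'$ and $\pi$. Then $\sigma(h)=\sigma(h')$. Take $h''$ from (b). By (a), $h''\pi$ is the required history.

Finally, let $D$ be deterministic. Then $\beta$ and the log determine the excursions one after another, so $\sigma(h)$ determines $\tau(h)$. By (a), all transitions from $\sigma(h)$ arise from the single history $h$. After $h$, there is at most one pass for each side and state of entry. □

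## 5. Note Systems

We now introduce a model in which the input can only be read and discarded. Every move must reduce the number of the other symbols.

**Definition 5.1.** A *note system* over $\Sigma$ with positive integer parameters $(B,m,s)$ uses two kinds of letters. There is a *data letter* $[w]$ for each $w\in\Sigma^*$ with $B\le|w|<2B$. There is also a set $N$ of at most $2^s$ *notes*, each of which is either *left* or *right*. The system consists of the following.

1. A set of *configurations*. Each is a word with at least one left note, in which all left notes precede all right notes and no two data letters are adjacent.
2. Words $\varphi,\varphi'\in N^+$ of length at most $m$, where $\varphi$ has only left notes. For $|w|\ge B$ write $w=w_1\cdots w_p$, with $|w_i|=B$ for $i<p$ and $B\le|w_p|<2B$. Then
$$\mathrm{init}(w)=[w_1]\varphi[w_2]\varphi\cdots[w_p]\varphi'$$
is a configuration.
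3. *Moves* between configurations. A move replaces a factor $u$ by a word $v\in N^+$ that has fewer notes than $u$. The factor $u$ has length at most $m$, and begins and ends with a note. All notes before it are left, and all notes after it are right.
4. A set of *accepting* configurations. These have length at most $m$ and admit no moves.

The *view* of a configuration $K$ is the factor of $¢K\$$ that extends $2m$ letters, or up to a sentinel, on each side of the last left note. We require the available moves, located relative to that note, to depend only on the view.

The system *accepts* $w$ if moves lead from $\mathrm{init}(w)$ to an accepting configuration. It is *deterministic* if each configuration admits at most one move.

**Lemma 5.1.** *For every $B\ge c$, the language $\{w\in L\mid |w|\ge B\}$ is accepted by a note system with $m=O(\log B)$ and $s=O(\sqrt B\log B)$. If $R$ is confluent, the system is deterministic.*

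*Proof.* Divide the initial tape of $D$ into the blocks
$$\beta_1=\triangleleft^cg(t_1w_1),\qquad \beta_i=g(w_i)\quad(2\le i\le p),$$
followed by the single cells of $g(t_2)\triangleright$. Each block has length between $c$ and $O(B)$.

*Replacing the blocks by automata.* Consider a row of *items*. An item is either a single live cell, or a block represented by a state of $\mathcal A_{\beta_i}$. A *cursor* $(q,d)$ between two items means that the head is about to enter the neighbour in direction $d$ in state $q$. At the start, all automata are in their initial states and the cursor $(q_0,\rightarrow)$ stands before $\triangleright$.

An *action* processes this neighbour. On a cell, it applies a transition of $D$, removing the item if the cell is deleted. On a block, it follows a transition of the automaton with the matching entry. If the label records a word, the block is *dissolved*, that is, replaced by the cells of that word. The cursor is then put on the exit side, with the exit state and direction. A block is *traversed* if the entry and exit sides differ.

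By Lemma 4.1, every accepting computation of $D$ gives a run of actions. Conversely, a run gives a path in each $\mathcal A_{\beta_i}$. Choose for each path a history with the same labels, and substitute its passes for the corresponding actions. The blocks are disjoint, so the result is a computation of $D$. Thus $w\in L$ if and only if some run reaches a final state. This correspondence also gives three facts about runs.

(i) The first block is never traversed or dissolved, by Lemma 3.1(2).

(ii) When a final state is reached, there are at most $c'$ items.

(iii) Each block is traversed at most $f=O(\log B)$ times. Indeed, a traversal that starts with $\ell\ge c$ live cells makes at least $\ell$ steps, and so deletes at least $\lfloor\ell/c\rfloor\ge\ell/(2c)$ of them. The traversals of a block alternate in direction, and the first goes leftwards.

Call an action *productive* if it removes a cell item, dissolves a block, or traverses a block. A *phase* is a sequence of unproductive actions followed by one productive action.

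A phase involves only the $c$ nearest items on each side of the cursor's starting place. To see this, observe that unproductive actions keep the cursor between the nearest blocks. Each maximal series of such actions on cells has length less than $c$, and begins at the starting place or next to one of these blocks. A series beginning next to the left block cannot go further left, and ends at most $c-1$ items to the right of the starting place. The right block is symmetric.

*Configurations.* A note consists of a side, left or right, and a value. Number the states of each $\mathcal A_\beta$, giving the initial state the number 0. The possible values form a disjoint union of the letters of $\Theta$, the cursors, a blank $\square$, the state numbers, and the pairs of a state number and a state of $D$. By Lemma 4.1, we can take $s=O(\sqrt B\log B)$.

A cell item and the cursor are each written as one note. The $i$-th block is written as
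$$\nu\,\square^{e}\,[w_i]\,\square^{e'}\nu'.$$
We call $\nu\square^e$ and $\square^{e'}\nu'$ its *flanks*. The first block has no left flank. The outer note of the flank facing the cursor holds the current state number, and the other outer note is ignored. The notes up to and including the cursor are left, and the remaining notes are right. Initially $e=e'=2f+c$ and $\nu=\nu'=0$. This defines $\varphi$ and $\varphi'$ independently of $w$.

*Moves.* Given a phase, let $u$ be the shortest factor that contains the cursor, all cell items involved, the facing flank of each block involved, and the whole dissolved block if there is one.

If the phase removes a cell item or dissolves a block, one move replaces $u$ by its updated version, which contains no data letter. In the first case one note disappears. In the second, fewer than $c$ cells replace two flanks, each of which will always have at least $c$ blanks.

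Otherwise the phase traverses a block, which gets a new state number $\sigma$, and the head leaves it in a state $q$. We use two moves.

- The first updates $u$, omits the cursor, and writes $(\sigma,q)$ into the outer note of the flank of entry. All notes written are left if the traversal goes rightwards, and right otherwise.
- The second replaces the opposite flank by a flank with two blanks fewer and outer note $\sigma$, together with the new cursor. The sides of these notes follow the usual convention.

Each move saves one note. The intermediate configuration is recognizable, because a data letter separates its left notes from its right notes. It also determines the second move, because the traversal goes leftwards exactly when $e=e'$. By (iii), every flank keeps at least $c$ blanks. By (i), no move needs the missing flank of the first block.

A configuration with a cursor is declared accepting if a possibly empty sequence of unproductive actions leads to a final state. We remove its moves. By (ii), it has at most $c'$ items. The configurations of the system are those reachable from the words $\mathrm{init}(w)$.

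Each item occupies $O(\log B)$ letters, and a phase involves at most $2c$ items. Hence some $m=O(\log B)$ satisfies all length bounds and makes the moves depend only on the view. In particular, an accepting configuration is entirely visible in its view. An accepting run consists of phases followed by unproductive actions, so the system accepts the required language. If $D$ is deterministic, then by Lemma 4.1 at most one phase starts from any row of items. □

## 6. Simulation with One Auxiliary Symbol

Fix $b\ge2$ and put $\rho=b|\Sigma|^{b+1}$. We begin with a checksum version of the coding idea of [7].

**Lemma 6.1.** *For $r\in\Sigma^\rho$ and $a\in\Sigma$, one can replace a factor of $r$ of length $b$ by $\Delta$ so that the resulting word determines both $r$ and $a$.*

*Proof.* Identify $\Sigma^b$ with a cyclic group $G$. Cut $r$ into pieces of length $b$, indexed by $G\times\Sigma$. If the sum of all pieces is $\xi$, replace the piece with index $(\xi,a)$. The position of $\Delta$ reveals $\xi$ and $a$, and subtraction recovers the missing piece. □

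**Lemma 6.2.** *There is a constant $\gamma$, depending only on $|\Sigma|$ and $b$, with the following property. Suppose that a note system with $B\ge\gamma m^2s$ accepts $\{w\in L\mid|w|\ge B\}$. Then $L$ is accepted by a Δ-cl-RA $M$ satisfying $(*)$. If the note system is deterministic, then $M$ is confluent.*

*Proof.* Put
$$\eta=2\rho+2b,\qquad F=\eta(8ms+1),\qquad P=4mF,\qquad\gamma=36(\rho+1)\eta.$$
Then $\eta$ and $F$ are even, and $B\ge(\rho+1)P$. We first describe a process on whole words, and then turn its steps into instructions.

*Codes.* A word over $\Sigma\cup\{\Delta\}$ is a sequence of possibly empty *runs* from $\Sigma^*$, separated by $\Delta$. We name runs by their lengths.

| Run | Length |
|---|---|
| data run | less than $2\rho$ |
| digit $0$, $1$, $\#$ | $2\rho$, $2\rho+1$, $2\rho+2$, respectively |
| tank | from $\eta$ to $mF+1$ |
| long run | more than $mF+1$ |

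The letters inside digits and tanks are immaterial. A tank is a supply of letters for later use.

To code a data letter $[w]$, write $w=w'w''$ with $|w''|=P$. Cut $w'$ into pieces of length $\rho$ and a rest shorter than $\rho$. There are at least $P$ pieces. Apply Lemma 6.1 to the $j$-th piece and the $j$-th letter of $w''$, using a fixed letter for $j>P$. The word obtained from $w'$ is the code of $[w]$. It consists of data runs and determines all of $w$.

Give each note a binary *name* of length $s$. A code of the note consists of the digits of its name, followed by a tank of length $F$ if the note is left, or $F+1$ if it is right. A code of a word of notes and data letters is obtained by joining codes of its letters with $\Delta$. Since data letters are never adjacent, a code of a configuration determines that configuration.

*The process.* To *split* a run means to keep a prefix and a suffix and replace the middle by $\Delta$. There are three kinds of steps.

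**(A) Erasing.** A nonempty word of $L$ shorter than $B$ is deleted in one step. So is every code of an accepting configuration.

**(B) Formatting.** An input $w$ with $|w|\ge B$ is changed into a code of $\mathrm{init}(w)$ from left to right. Each step acts on the last run, called the *remainder*.

For the current factor $w_i=w'w''$, we first place the symbols $\Delta$ of the code of $[w_i]$, one at a time. Next we replace the first $b$ letters of $w''$ by $\Delta$. Then we split off the runs of a code of $\varphi$, or of $\varphi'$ if $i=p$, replacing $b$ letters each time. The last of these runs is treated differently. For $i<p$, the $\Delta$ after it replaces all that is left of $w''$. For $i=p$, the run is obtained by deleting a suffix of the remainder.

These runs, with $b$ letters for each separator, need at most $b+m(s\eta+F+1+b)\le2mF$ letters of $w''$. At least $2mF$ letters are spare. So the remainder stays long until formatting ends, and every step removes at least $b$ letters.

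The next step can be read from the runs already produced for the current factor and the first $2B+1$ symbols of the remainder followed by $\$$. Indeed, while data runs are being produced, each $\Delta$ among them stands for $b$ letters. We therefore know our position in $w_i$, and whether fewer than $2B$ input letters lie between the start of $w_i$ and the end of the input, that is, whether $i=p$. The next piece to be coded and the word $w''$ are still intact. Once the data code is complete, $i=p$ holds exactly when the remainder is shorter than $B$. The number of runs after the last data run then determines the next step, or shows that a new factor begins.

**(C) Simulating a move.** Let a move of $K$ replace $u$ by $v$, and let $u$ contain $a$ notes. The *order* for this move is the digit sequence
$$\#\,1^a\,0\,\mathrm{names}(v)\,\#.$$
In a code of $K$, call the tank of the first note of $u$ the *working tank*. We proceed as follows.

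1. Split the digits of the order off the left end of the working tank, one at a time.
2. Absorb the next tank, and do so $a-1$ times in all. An absorption is one deletion, which removes everything between the two tanks and all but the last $F-\eta$ letters of the second.
3. Split the runs of a code of $v$ off the right end of the working tank, last run first.
4. In one deletion, remove the name of the first note of $u$, the order, the working tank, and the $\Delta$ after it.

The result is a code of the next configuration. In parts 1–3 we choose the splits so that, after the $k$-th step, the working tank has length
$$jF-k\eta,\qquad j=1+(\text{tanks absorbed})-(\text{tanks split off}).$$
Since $|v|<a\le m$, we always have $1\le j\le m$. Moreover,
$$k\le(ms+m+3)+(m-1)+m(s+1)\le8ms.$$
So the working tank remains a tank and has even length. Its length determines $k$, because $0<k\eta<F$. Splitting off a digit replaces at least $\eta-(2\rho+2)\ge b$ letters. Every other step removes at least $\eta-1\ge b$ letters.

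While the order is incomplete, $K$ can still be read from the tape. The allowed steps are then those that extend the written digits towards the order of some move of $K$ starting at this note. Once the second $\#$ is written, the order and $k$ determine the next step.

Call a word a *stage* if it belongs to $\Sigma^*$, is a code of a configuration, or is an intermediate word of (B) or (C). Among stages containing $\Delta$, those of (B) are recognized by a long run, and those of (C) by a digit $\#$. Thus the allowed steps depend only on the word itself. By construction, they lead from $w\in\Sigma^*$ to $\lambda$ if and only if $w\in L$. For a deterministic note system, each stage allows at most one step.

*Windows.* In an arbitrary word over $\Sigma\cup\{\Delta,¢,\$,Y\}$, the *run of* an occurrence of $\Delta$ is the maximal factor from $\Sigma^*$ immediately before it. We classify some positions as follows.

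- A position is a *stop* if it holds $\$$, or the $(2B+1)$-th letter of a maximal factor from $\Sigma^*$.
- A position is *left* if it holds $¢$, or a $\Delta$ whose run has even length at least $\eta$.
- A position is *right* if it is a stop, or holds a $\Delta$ whose run has odd length at least $\eta$.

For a stage $W$, all left positions of $¢W\$$ precede all right positions. For codes and for (B), this follows from the order of the notes, since only the remainder can contain a stop. In (C), the working tank and all earlier tanks have even length. The later tanks are those of a suffix of the old or of the new configuration.

The last left position is the *hinge*. The *window* of $W$ is the following factor of $¢W\$$. Starting at the hinge, go left to $¢$ or to the $10m$-th left position, whichever comes first. If this position holds $\Delta$, include also its run and the symbol before that run. To the right, go to the first stop or to the $10m$-th right position, whichever comes first. A window thus begins with $¢$ or $\Delta$ and ends at a right position.

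Between consecutive classified positions of a window there are at most one data code, one name, one order, and one further run of at most $2B$ letters. Hence there are finitely many windows.

The window determines the allowed steps, and they change neither its first nor its last position. We check this for each kind of stage.

- For a short input, or a code of an accepting configuration, the window is all of $¢W\$$.
- In (B), the hinge is $¢$, or follows the last tank of the preceding $\varphi$, or follows one of the at most $m$ tanks of the current factor. The window therefore contains everything used in (B), and shows that the remainder is long.
- For a code of $K$, and in part 1 of (C), the hinge is within two tanks of the last left note of $K$. The window contains the coded view of $K$ and any written part of the order.
- In the rest of (C), the hinge is within $m+1$ tanks of the working tank. The window contains the working tank, the preceding name and order, and the next tank if there is one.

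For every stage and every allowed step, let $M$ have the instruction $(x,z\to t,y)$, where $xzy$ is the window and the step replaces $z$ by $t$. This is a Δ-cl-RA satisfying $(*)$.

*Correctness.* Suppose that a window occurs in an arbitrary word $U$. Since it begins with $¢$ or $\Delta$, each of its positions is classified in $U$ as it was in the original stage. The only possible exception is an initial $\Delta$. In particular, its hinge is a left position of $U$, and the next classified position of $U$ is right. Both ends of the occurrence are determined by $U$ and the position of this hinge.

If $U=¢W\$$ for a stage $W$, it follows that the occurrence is the window of $W$. So the steps of $M$ on stages are exactly the steps of the process, and $L(M)=L$.

*Confluence.* Let the note system be deterministic, and consider two occurrences of left-hand sides $xzy$ in an arbitrary word $U$. If their hinges coincide, then the occurrences coincide, and so do the instructions.

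Otherwise let the hinges be at positions $i<i'$. The first window has no left position after $i$, so it ends before $i'$. Its last position is right in $U$. The second window contains no right position of $U$ before $i'$, except possibly its first position. Hence the windows share at most one symbol, and neither instruction changes it. The two rewriting steps commute.

The left-hand side $¢\$$ overlaps no other left-hand side. Therefore $R(M)$ is locally confluent. It is length-reducing, so it is confluent by Newman's lemma [2]. □

*Proof of Theorem 2.2.* Write $L=L(R,t_1,t_2,Y)$ with $R$ length-reducing, and confluent if $L\in\mathrm{CRL}$. The note systems of Lemma 5.1 satisfy
$$m^2s=O(\sqrt B\log^3B)=o(B).$$
For sufficiently large $B$, Lemma 6.2 gives the required automaton. □

**Remark 6.1.** The $\Delta^*$-clearing restarting automata of [6] may replace $z$ by $\Delta^i$ for any $i\le|z|$. After instructions with $z=t$ are discarded, they are weight-reducing as well. They are therefore exactly as powerful as Δ-clearing restarting automata.

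## 7. Consequences

We first obtain two normal forms for growing grammars. In both proofs, $M$ is an automaton for $L\cup\{\lambda\}$ given by Theorem 2.2. Call a word *valid* if it is one of $W$, $¢W$, $W\$$, $¢W\$$ for some $W\vdash_M^*\lambda$. Validity is preserved by dropping a sentinel, and by replacing a factor $xty$ with $xzy$ for an instruction $(x,z\to t,y)$. Every nonempty valid word over $\Sigma$ belongs to $L$.

For context-free grammars, the number of nonterminals gives an infinite hierarchy [9]. For growing grammars the hierarchy collapses.

**Theorem 7.1.** *Every $L\in\mathrm{GCSL}$ is generated by a growing grammar with two nonterminals, including the start symbol. For infinite $L$ this number is optimal.*

*Proof.* Take $b=16$ and fix $a\in\Sigma$. The nonterminals are $S$ and $A$. Let the morphism $\kappa$ fix the letters of $\Sigma$, and put
$$\kappa(\Delta)=AAaA,\qquad\kappa(¢)=AAaaA,\qquad\kappa(\$)=AAaaaA.$$
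For an instruction $(x,z\to t,y)$, let $x'$ and $y'$ range over $x$ and $y$ with their sentinels optionally dropped. For an instruction $(¢,z\to\lambda,\$)$, take the productions $S\to\kappa(x'zy')$. For every other instruction, take the productions
$$\kappa(xty)\to\kappa(x'zy').$$
These are growing, since $|\kappa(z)|\ge16>4+5+6$. Their left-hand sides contain $A$ by $(*)$. Add $S\to\lambda$ if $\lambda\in L$.

The images of the letters form a prefix code, and in any word $\kappa(U)$ the factor $AAa$ occurs only at the start of a codeword. Since $x$ begins with $¢$ or $\Delta$, every occurrence of $\kappa(xty)$ in $\kappa(U)$ comes from an occurrence of $xty$ in $U$. So every sentential form other than $S$ is the image of a valid word, and only words of $L$ are generated.

Conversely, for $w\in L\setminus\{\lambda\}$, reverse an accepting computation and drop each sentinel in the last production that mentions it. This derives $w$.

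Finally, a growing grammar whose only nonterminal is $S$ generates a finite language. □

Niemann and Woinowski [17] showed that GCSL is generated by weight-increasing grammars that rewrite one symbol at a time. We can replace weight by length. The resulting grammars are known as growing acyclic context-sensitive grammars (cf. [19]).

**Theorem 7.2.** *Every $L\in\mathrm{GCSL}$ is generated by a growing grammar in which every production, other than those for $S$, has the form $uXv\to u\zeta v$ with $X$ a nonterminal and $|\zeta|\ge2$.*

*Proof.* Take $b=3$, and let $\ell$ bound the lengths of the left-hand sides of $R(M)$. Besides $S$, use a nonterminal $\langle\alpha\rangle$ for each word $\alpha$ of length 1, 2 or 3 over $\Sigma\cup\{\Delta,¢,\$\}$. Let $\psi$ be the morphism that removes the brackets. The productions are:

- $u\langle\alpha\rangle v\to u\zeta v$, if $|\zeta|\ge2$, $|u\zeta v|\le\ell$ and $\psi(u\zeta v)\to_{R(M)}\psi(u\langle\alpha\rangle v)$;
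- $\langle¢aa'\rangle\to aa'$ and $\langle aa'\$\rangle\to aa'$, for $a,a'\in\Sigma$;
- $S\to U$, if $|U|\le\ell$ and $\psi(U)=¢W\$$ with $W\vdash_M^*\lambda$;
- $S\to w$, for $w\in L$ with $|w|\le3$.

Every sentential form other than $S$ has a valid image, so only words of $L$ are generated.

For $w\in L$ with $|w|\ge4$, we construct a derivation backwards. First bracket the first two and the last two letters, using the second group of productions. Then follow an accepting computation of $M$. We maintain a word $U$ with $\psi(U)=¢W\$$, where $W$ is the current tape and every symbol of $U$ except the two end symbols stands for one letter. If $|U|\le\ell$, a start production finishes the derivation.

Otherwise the next instruction $(x,z\to t,y)$ has $|z|\ge3$, and $z$ meets at most one end symbol. If it meets the first symbol, replace all symbols meeting $z$ by $\langle¢\alpha't\rangle$, where $\alpha'$ is the part of $W$ before $z$. Here $|\alpha'|\le1$. The last symbol is treated symmetrically. If $z$ meets neither and $t=\Delta$, replace its symbols by $\langle\Delta\rangle$. If it meets neither and $t=\lambda$, replace its symbols and the preceding symbol $X$ by $\langle\psi(X)\rangle$. Each case reverses a production of the first group. □

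Deterministic restarting automata with arbitrarily many auxiliary symbols, of either type RWW or RRWW, accept exactly CRL (see [18]).

**Corollary 7.1.** *Every language accepted by a deterministic RRWW-automaton is accepted by a deterministic RWW-automaton with one auxiliary symbol.*

*Proof.* Such automata can treat $\lambda$ separately, so $L\cup\{\lambda\}\in\mathrm{CRL}$. Take a confluent $M$ for this language satisfying $(*)$. It is length-reducing. The new automaton scans for the first applicable instruction, executes it, and restarts. In place of an instruction $(¢,z\to\lambda,\$)$, it accepts. By confluence, this strategy accepts every nonempty word of $L(M)$. □

Finally, we return to the automata learned in [5], which have no auxiliary symbol. Let $\diamond\notin\Sigma$, and let $h(a)=a\diamond$ for $a\in\Sigma$.

**Corollary 7.2.** *A language $L\subseteq\Sigma^*$ containing $\lambda$ is in GCSL if and only if $L=h^{-1}(L(M'))$ for some cl-RA $M'$ over $\Sigma\cup\{\diamond\}$.*

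*Proof.* One direction follows from Theorem 2.1 and the closure of GCSL under inverse morphisms [3].

For the other, take $M$ satisfying $(*)$. Extend $h$ by $h(\Delta)=\diamond$, fixing the sentinels. For an instruction $(x,z\to t,y)$, write $h(z)=z'h(t)$. This is possible with $z'\neq\lambda$, because $h(z)$ ends in $\diamond$ and $|z|>|t|$. Give $M'$ the instructions $(\hat x,z'\to\lambda,h(ty))$. Here $\hat x=h(x)$ if $x$ begins with $¢$, and otherwise $\hat x$ ranges over $\diamond h(x)$ and $¢h(x)$.

In $¢h(W)\$$, codewords begin exactly after $¢$ and after $\diamond$, and they form a prefix code. Hence the successors of $h(W)$ under $M'$ are exactly the words $h(W')$ with $W\vdash_MW'$. □

Given suitable bounds on the width and the context length, the schema of [5, Theorem 4.1] identifies $L(M')$ in the limit. Its hypotheses can therefore describe every growing context-sensitive language through the one fixed morphism $h$. The samples must be drawn from all words over $\Sigma\cup\{\diamond\}$, and we make no claim about efficiency.

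## 8. Conclusion

Deleting factors and occasionally leaving one mark is as powerful as length-reducing rewriting with any number of auxiliary symbols, with or without confluence. The last symbol cannot be removed. In an infinite language accepted by a length-reducing context rewriting system with $\Gamma=\Sigma$, the gaps between word lengths are bounded. This excludes the Church-Rosser language $\{a^{2^n}\mid n\ge0\}\cup\{\lambda\}$.

Our construction pays for its small alphabet with wide instructions. We leave open whether the context length can be bounded independently of the language, and how the least possible width depends on the size of a given growing grammar. The second question matters for inference, where the width controls the number of candidate instructions.
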